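\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\bv{\mathbf{v}}
\def\G{\mathbf{G}}
\def\bH{\mathbf{H}}
\def\W{\mathbf{W}}
\def\E{\mathbf{E}}
\def\I{\mathbf{I}}
\def\bS{\mathbf{S}}
\def\bP{\mathbf{P}}
\def\Z{\mathbf{Z}}
\def\eps{\varepsilon}
\def\tM{\widetilde{M}}

\begin{document}

\title[The $\ell_0$-distance to sums of squares]{The $\ell_0$-distance from nonnegative polynomials to sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre's best $\ell_1$-approximation by a sum of squares changes at most $n+1$ coefficients of a polynomial nonnegative on $\R^n$. We show that for $n\geq3$ this number cannot be lowered, even with changes of arbitrary size and degree. For $n=2$ and unrestricted degree the optimal number is two, and one arbitrarily small term suffices when there are finitely many real zeros. For positive polynomials with positive definite leading form the optimal number is $n-1$, even if the affine coordinates may be chosen freely.
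\end{abstract}

\keywords{Nonnegative polynomials; sums of squares; sparse perturbations}
\subjclass{11E25 12D15 14P10 90C22}

\maketitle

\section{Introduction}

The subject of this note is the number of coefficients of a nonnegative polynomial that must be modified in order to reach a sum of squares (s.o.s.). This number tells how simple a perturbation can be if it is to bring the polynomial within reach of semidefinite programming.

Berg, Christensen and Ressel \cite{bcr} proved that every polynomial $f$ nonnegative on $[-1,1]^n$ is an $\ell_1$-limit of s.o.s. polynomials. Lasserre and Netzer \cite{ln} made this explicit: for every $\eps>0$,
\begin{equation}\label{LN}
f+\eps\Big(1+\sum_{i=1}^n x_i^{2d}\Big)\quad\mbox{is a s.o.s. for all large $d$.}
\end{equation}
Lasserre \cite{las} then showed that the same $n+1$ monomials give a \emph{best} approximation. For any $f$ and any $2d\geq\deg f$, some $\ell_1$-closest s.o.s. of degree at most $2d$ has the form
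\begin{equation}\label{best}
f+\lambda_0^*+\sum_{i=1}^n\lambda_i^*x_i^{2d},\qquad\lambda^*\geq0.
\end{equation}
Recent work on perturbations and $\ell_1$-approximations of this kind bounds the degree that is needed for a given accuracy; see \cite{bktz,dkv,gkv,kms}. We are not aware of earlier work that determines the number of terms needed. On the box, the polynomial $n-\sum_ix_i^2$ shows that a term may be required on each coordinate axis. For globally nonnegative polynomials the axes give no obstruction, and an example of Reznick \cite[Example 3.5]{ln} suggests that fewer terms might do: the Motzkin polynomial becomes a s.o.s. after adding the single term $2^{4-2d}x_1^{2d}$, $d\geq3$.

Here we find the optimal number of terms in every dimension. For $n\geq3$ we write down a nonnegative polynomial of degree $26$ that differs from every s.o.s., of whatever degree, in at least $n+1$ coefficients. For $n\geq4$, each s.o.s. that attains this bound comes from adding a constant and one even power of each variable. So the shape of (\ref{best}) is forced, up to the choice of exponents.

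The plane behaves differently. Reznick's example is an instance of a general fact: if $f$ is nonnegative on $\R^2$ and has finitely many real zeros, then for every $\eps>0$,
\[f+(\eps x_1)^{2d}\quad\mbox{is a s.o.s. for all large $d$.}\]
Without the hypothesis on zeros, two terms suffice and may be necessary. For positive polynomials with positive definite leading form, the optimal number is $n-1$. There the lower bound holds in all affine coordinate systems at once, because we construct a positive definite form that is not a s.o.s. on any three-dimensional subspace. Finally, for $n\geq2$ all these savings disappear if the degree and the size of the perturbation are bounded in advance.

\section{Main result}

\subsection{Notation and definitions}
We write $\R[\x]$ for the real polynomials in $\x=(x_1,\ldots,x_n)$, $\R[\x]_d$ for those of degree at most $d$, and $\Sigma$ for the cone of s.o.s. The cone $\Sigma\cap\R[\x]_{2d}$ is closed. For $h=\sum_\alpha h_\alpha\x^\alpha$, let $\Vert h\Vert_1=\sum_\alpha|h_\alpha|$, and let $\Vert h\Vert_0$ be the number of nonzero $h_\alpha$. We call $h$ a \emph{correction} of $f$ if $f+h\in\Sigma$. We call $f$ \emph{definite} if it is positive on $\R^n$ and its leading form is positive definite.

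The notation $p\leq_\Sigma q$ means $q-p\in\Sigma$. Applying (\ref{best}) to $-p$, and comparing with the approximant $0$, gives
\begin{equation}\label{unit}
p\,\leq_\Sigma\,\Vert p\Vert_1\Big(1+\sum_{i=1}^nx_i^{2d}\Big),\qquad\forall p\in\R[\x]_{2d}.
\end{equation}

\subsection*{Newton polytopes}
Let $N(p)$ be the convex hull of the exponents of $p$, so that $N(pq)=N(p)+N(q)$. If $g=\sum_jp_j^2$, then $N(p_j)\subset\frac12N(g)$; see \cite{rez78}. In particular, $\x^{2\alpha}g\in\Sigma$ implies $g\in\Sigma$. Given a linear function $w$ of the exponents, the \emph{$w$-initial form} of $g$ is the sum of the terms of $g$ on which $w$ is largest. Every initial form of a s.o.s. is a s.o.s.

Our examples are built from the Motzkin form and the Motzkin polynomial,
\[\tM(x,y,z)=x^4y^2+x^2y^4+z^6-3x^2y^2z^2,\qquad M(x,y)=\tM(x,y,1).\]
Both are nonnegative, and $M+c\notin\Sigma$ for every $c\in\R$; see \cite[\S1.2]{marbook}.

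\subsection*{Gram matrices}
Put $\z=(x_1,\ldots,x_{n-1})$ and $y=x_n$; when $n=2$ we write $x$ for $\z$. Let $\bv=(1,y,\ldots,y^m)^T$. If $\deg_yg\leq2m$, a \emph{Gram matrix} of $g$ is a symmetric matrix $\G$ with entries in $\R[\z]$ such that $g=\bv^T\G\bv$. Its last diagonal entry is the coefficient of $y^{2m}$ in $g$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. We shall use three known results.
\begin{itemize}
\item[(A)] (Marshall \cite{mar}.) If $g\in\R[x,y]$ is nonnegative on a strip $[-r,r]\times\R$, $r>0$, then $g=\sigma_0+(r^2-x^2)\sigma_1$ with $\sigma_0,\sigma_1\in\Sigma$.
\item[(B)] (See \cite[\S7]{clr}.) A symmetric matrix over $\R[x]$ that is positive semidefinite for all $x\in\R$ equals $\bP^T\bP$ for some rectangular matrix $\bP$ over $\R[x]$.
\item[(C)] (Scherer and Hol \cite{sh}.) A symmetric matrix over $\R[\z]$ that is positive definite on $[-2,2]^{n-1}$ equals $\bP_0^T\bP_0+\sum_{i=1}^{n-1}(4-x_i^2)\bP_i^T\bP_i$ for some rectangular matrices $\bP_i$ over $\R[\z]$.
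\end{itemize}
In (A), the leading coefficients in $y$ of the two summands are nonnegative on $[-r,r]$ and cannot cancel. Hence $\deg_y\sigma_i\leq\deg_yg$, and $g$ has a Gram matrix that is positive semidefinite on $[-r,r]$. By (B), a polynomial in $\R[x,y]$ with a Gram matrix that is positive semidefinite on $\R$ is a s.o.s.

\subsection{The result}
For $f$ nonnegative on $[-1,1]^n$, we study the two quantities
\begin{align*}
\kappa(f)&:=\min\,\{\Vert h\Vert_0\::\:f+h\in\Sigma\},\\
\kappa^*(f)&:=\sup_{\eps>0}\,\min\,\{\Vert h\Vert_0\::\:f+h\in\Sigma,\ \Vert h\Vert_1\leq\eps\}.
\end{align*}
The degree of $h$ is unrestricted in both. By (\ref{LN}), $\kappa(f)\leq\kappa^*(f)\leq n+1$.

\begin{thm}\label{main}
On each of the following classes, the maximum of $\kappa$ and the maximum of $\kappa^*$ are both equal to the indicated value.
\begin{center}
{\rm
\begin{tabular}{|l|c|c|c|}
\hline
class & $n=1$ & $n=2$ & $n\geq3$\\
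\hline\hline
nonnegative on $[-1,1]^n$ & $1$ & $2$ & $n+1$\\
nonnegative on $\R^n$ & $0$ & $2$ & $n+1$\\
positive on $\R^n$ & $0$ & $1$ & $n$\\
definite & $0$ & $1$ & $n-1$\\
\hline
\end{tabular}}
\end{center}
\end{thm}

\begin{proof}
We combine the theorems proved below. Note that each class contains the next.

Let $n=1$. Nonnegative polynomials are s.o.s. If $f\geq0$ on $[-1,1]$, then $f+\eps x_1^{2d}\geq0$ on $\R$ for large $d$, while $1-x_1^2\notin\Sigma$.

Let $n=2$. The first two rows follow from Theorems \ref{plane}(b) and \ref{two}, and the last two from Theorems \ref{plane}(a) and \ref{sections}(b).

Let $n\geq3$. The first two rows follow from (\ref{LN}) and Theorem \ref{lower}. If $f$ is positive, apply (\ref{LN}) to $f-\eps$ with $\eps$ small to obtain $\kappa^*(f)\leq n$. For the polynomial $F$ of Theorem \ref{lower}, we have $\kappa(1+F)\geq\kappa(F)-1=n$. This gives the third row. The last row follows from Theorems \ref{monic} and \ref{sections}(b).
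\end{proof}

\subsection{Three or more variables}
For $n\geq3$, let $F=F_0+F_1+\cdots+F_n$, where
\[F_0=\sum_{i<j<k}(x_ix_jx_k)^2\,\tM(x_i,x_j,x_k),\qquad
F_i=x_i^{14}\sum_{\substack{j<k\\ j,k\neq i}}M(x_ix_j,x_ix_k)\quad(i\geq1).\]
This polynomial is nonnegative on $\R^n$ and has degree $26$.

\begin{thm}\label{lower}
Let $n\geq3$. Every correction $h$ of $F$ has at least $n+1$ terms. If $n\geq4$ and $h$ has exactly $n+1$ terms, then
\[h=\lambda_0+\sum_{i=1}^n\lambda_ix_i^{2d_i}\]
with $\lambda_0,\ldots,\lambda_n>0$ and integers $d_i\geq8$.
\end{thm}

\begin{proof}
Write $|\alpha|=\sum_j\alpha_j$ and $w_i(\alpha)=2\alpha_i-|\alpha|$, and set
\[A_0=\{\alpha\in\N^n:|\alpha|\leq12\},\qquad A_i=\{\alpha\in\N^n:w_i(\alpha)\geq14\}\quad(1\leq i\leq n).\]
If $\alpha\in A_i$ with $i\geq1$, then $|\alpha|\geq14$ and $\alpha_i>|\alpha|/2$. So these $n+1$ sets are pairwise disjoint. The exponents of $F_0$ satisfy $|\alpha|=12$, and those of $F_i$ satisfy $w_i(\alpha)=14$.

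Let $T\subset\{1,\ldots,n\}$ have three elements and let $i\in T\cup\{0\}$. We claim that $h$ has a term with exponent in $A_i$ that involves only variables indexed by $T$. Suppose not, and let $g\in\Sigma$ be obtained from $F+h$ by setting the other variables to zero.

If $i=0$ and $T=\{j<k<l\}$, the form of lowest degree in $g$ is
\[(x_jx_kx_l)^2\,\tM(x_j,x_k,x_l),\]
which is not a s.o.s. If $T=\{i,j,k\}$, then, as $M(t,0)=M(0,t)=1$, the $w_i$-initial form of $g$ is
\begin{equation}\label{initial}
x_i^{14}\,\big(M(x_ix_j,x_ix_k)+c\big)
\end{equation}
for a constant $c$. Setting $x_i=1$ shows that this is not a s.o.s. either. The claim follows. Thus $h$ has a term in each $A_i$, and $\Vert h\Vert_0\geq n+1$.

Now let $n\geq4$ and $\Vert h\Vert_0=n+1$, so that $h$ has exactly one term in each $A_i$. Given $i$ and a variable $x_l$ with $l\neq i$, we may choose $T$ in the claim with $l\notin T$. So the term in $A_i$ does not involve $x_l$, and $h=\lambda_0+\sum_i\lambda_ix_i^{a_i}$ with all $\lambda_i\neq0$ and $a_i\geq14$. Since $F(0)=0$, we have $\lambda_0>0$. The value $a_i=14$ is impossible, as it would only change the constant in (\ref{initial}). Therefore $\lambda_ix_i^{a_i}$ is the $w_i$-initial form of $F+h$, which forces $\lambda_i>0$ and $a_i$ even.
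\end{proof}

In particular, for $f=F$ all the $\lambda_i^*$ in (\ref{best}) are positive, for every $d\geq13$.

\subsection{Two variables}
Fix $m\geq1$. Let $\E_0$ and $\E$ be the diagonal matrices with $\bv^T\E_0\bv=1$ and $\bv^T\E\bv=y^{2m}$, and put $\beta=1/(m+1)$. The univariate polynomial $1+y^{2m}-\beta\,\bv^T\bv$ is nonnegative, hence a s.o.s. So $1+y^{2m}=\bv^T\mathbf{B}\bv$ for a real matrix $\mathbf{B}\succeq\beta\I$. Define
\[\W(s)=\mathbf{D}(s)\,\mathbf{B}\,\mathbf{D}(s),\qquad\mathbf{D}(s)={\rm diag}(s^m,\ldots,s,1).\]
Then $\W(s)\succeq0$, $\bv^T\W(s)\bv=s^{2m}+y^{2m}$ and $\W(0)=\E$. Moreover, for some constant $C_0$,
\begin{equation}\label{W}
\W(s)-\E\succeq-C_0|s|\,\I\quad(|s|\leq1),\qquad
\W(s)\succeq\beta s^2(\I-\E)\quad(|s|\geq1).
\end{equation}

\begin{lem}\label{schur}
Let $r,c>0$ and let $\G$ be a symmetric matrix of size $m+1$ over $\R[x]$. Assume that $\G(\pm r)\succeq0$ and that the last diagonal entry of $\G$ has a positive lower bound on $\{|x|\geq r\}$. Then for all large $k$,
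\[\G(x)+c\,(x/r)^{2k}(\I-\E)\succeq0\qquad\mbox{whenever }|x|\geq r.\]
\end{lem}

\begin{proof}
Let $\bS(x)$ be the Schur complement of the last diagonal entry of $\G(x)$. We need $\bS(x)\succeq-c(x/r)^{2k}\I$. The function $\bS$ is continuous on $\{|x|\geq r\}$ and $\bS(\pm r)\succeq0$. So for some $r'>r$ we have $\bS(x)\succeq-c\,\I$ when $r\leq|x|\leq r'$. As $\bS$ has polynomial growth, $\Vert\bS(x)\Vert\leq c(x/r)^{2k}$ for all $|x|\geq r'$ once $k$ is large.
\end{proof}

\begin{thm}\label{plane}
Let $f\in\R[x,y]$ and $\eps>0$.
\begin{itemize}
\item[(a)] If $f$ is nonnegative on $\R^2$ and has finitely many real zeros, then $f+(\eps x)^{2d}\in\Sigma$ for all large $d$.
\item[(b)] If $f$ is nonnegative on $[-1,1]^2$, then $f+\eps\,(x^{2d}+y^{2m})\in\Sigma$ for some $d,m\geq1$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $a(x)y^{2m}$ be the leading term of $f$ in $y$; then $a\geq0$. We may assume $m\geq1$, since otherwise $f\in\Sigma$. Consider
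\[\nu(x)=\inf_{y\in\R}\,\frac{f(x,y)}{\bv^T\bv}.\]
The quotient extends continuously to $\R\times(\R\cup\{\infty\})$, with value $a(x)$ at $y=\infty$. So $\nu$ is continuous and semialgebraic, and it vanishes exactly where $a(x)=0$ or $f(x,\cdot)$ has a real zero. Thus $\nu$ has finitely many zeros $t_j$. Fix $r>\max(2,1/\eps)$ with $|t_j|<r/2$ for all $j$.

By the \L{}ojasiewicz inequality there is a polynomial $q=c\prod_j(x-t_j)^L$, with $c>0$, such that $\nu\geq q^2$ on $[-r,r]$. Applying (A) to $f-q^2\,\bv^T\bv$, we obtain a Gram matrix $\G$ of $f$ with
\[\G(x)\succeq q(x)^2\,\I,\qquad|x|\leq r.\]
Choose $\eta>0$ such that $q^2\geq\eta$ and $a\geq2\eta$ on $\{|x|\geq r/2\}$. Let $e=\deg q^2$, and for large $d$ put
\[k=\lfloor d/m\rfloor-e,\qquad s=s(x)=\eta^{-1}q(x)^2\,(x/r)^k.\]
We have $m(k+e)\leq d$ and $mk\geq d-m(e+1)$, and $r/2\geq1$. Hence there is a constant $C_1>0$, independent of $d$, such that
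\begin{equation}\label{dominate}
\eta\,s^{2m}\leq C_1(x/r)^{2d},\qquad|x|\geq r/2.
\end{equation}
The matrix
\[\bH=\G+\eta\,\big(\W(s)-\E\big)+\big(C_1(x/r)^{2d}-\eta s^{2m}\big)\,\E_0\]
is a Gram matrix of $f+C_1(x/r)^{2d}$. We check that $\bH\succeq0$ on $\R$ when $d$ is large.

If $|x|\leq r/2$, then $|s|\leq\eta^{-1}2^{-k}q^2\leq1$, and (\ref{W}) gives
\[\bH\succeq\big(q^2-\eta(C_0+1)|s|\big)\I\succeq q^2\big(1-(C_0+1)2^{-k}\big)\I\succeq0.\]
If $r/2\leq|x|\leq r$, then (\ref{dominate}) gives $\bH\succeq\G-\eta\E\succeq(q^2-\eta)\I\succeq0$. If $|x|\geq r$, then $|s|\geq|x/r|^k\geq1$, and (\ref{W}) and (\ref{dominate}) give
\[\bH\succeq\G-\eta\E+\eta\beta\,(x/r)^{2k}(\I-\E).\]
This is positive semidefinite by Lemma \ref{schur}, applied to $\G-\eta\E$.

By (B), $f+C_1(x/r)^{2d}\in\Sigma$. Since $C_1r^{-2d}\leq\eps^{2d}$ for large $d$, (a) follows.

(b) Choose $r'>1$ such that $f\geq-\eps/2$ on $[-1,1]\times[-r',r']$. Then choose $m$ with $2m>\deg f$, so large that $|f|\leq\frac\eps2y^{2m}$ for $|x|\leq1$, $|y|\geq r'$. The polynomial $f+\frac\eps2y^{2m}$ is nonnegative on $[-1,1]\times\R$. By (A), it has a Gram matrix $\G$ that is positive semidefinite on $[-1,1]$, and the last diagonal entry of $\G$ is $\eps/2$. By (\ref{W}) and Lemma \ref{schur} with $r=1$, the matrix $\G+\frac\eps2\W(x^k)$ is positive semidefinite on $\R$ for large $k$. So $f+\eps y^{2m}+\frac\eps2x^{2mk}\in\Sigma$ by (B), and we may take $d=mk$.
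\end{proof}

The hypothesis on zeros in (a) cannot be dropped, even if the added term is arbitrary.

\begin{thm}\label{two}
Let $Q=(x^2-1)(x-2)(y^2-1)(y-2)$. Then $Q^2M+c\,x^ay^b\notin\Sigma$ for all $c\in\R$ and $a,b\in\N$.
\end{thm}

\begin{proof}
Suppose that $Q^2M+c\,x^ay^b=\sum_jp_j^2$. If $c=0$, each $p_j$ vanishes on the six lines $\{Q=0\}$ and so is divisible by $Q$. This gives $M\in\Sigma$, which is false. So $c\neq0$, and evaluation at $(\pm1,\pm1)$ shows that $c>0$ and that $a,b$ are even. Write $c\,x^ay^b=\mu^2$, where $\mu$ is a single term with exponent $\alpha=(a/2,b/2)$.

On each of the six lines, $\sum_jp_j^2=\mu^2$ is a single nonzero term in the remaining variable. Hence on that line the vector $(p_j)_j$ equals $\mu$ times a constant unit vector. Each vertical line meets each horizontal line at a point where $\mu\neq0$, so the six unit vectors coincide. After an orthogonal change of the $p_j$, they equal $(1,0,\ldots,0)$. Thus there are polynomials $r_j$ with
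\[p_1=\mu+Qr_1,\qquad p_j=Qr_j\quad(j\geq2).\]
It follows that $QM=2\mu r_1+Q\sum_jr_j^2$. As $Q$ is prime to $\mu$, we get $r_1=Qu$ for a polynomial $u$, and $M=2\mu u+\sum_jr_j^2$. Since $M\notin\Sigma$, we have $u\neq0$.

Now $N(Q^2M)\subset[0,10]^2$, so $N(p_1)$ lies in the convex hull $K$ of $[0,5]^2\cup\{\alpha\}$. Therefore
\[[0,6]^2+N(u)=N(Q^2u)=N(p_1-\mu)\subset K.\]
Let $w$ be a nonzero linear function on $\R^2$ with $w(\alpha)=0$. Then $w(K)=w([0,5]^2)$, and this interval is strictly shorter than $w([0,6]^2)$. This is a contradiction.
\end{proof}

\subsection{Definite polynomials}
The next theorem applies in particular to every definite polynomial. It has an analogue in the moment problem, where Nussbaum \cite{nus} showed that Carleman's condition in $n-1$ of the variables suffices for the existence of a measure. The first half of the proof is a variant of the Positivstellens\"atze for cylinders of Powers \cite{pow} and of Escorcielo and Perrucci \cite{ep}, arranged so that the multipliers have lower degree in $y$ than $f$.

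\begin{thm}\label{monic}
Let $n\geq2$ and let $f$ be positive on $\R^n$, with constant leading coefficient as a polynomial in $y=x_n$. Then for every $\eps>0$, $f+\eps\sum_{i=1}^{n-1}x_i^{2d}\in\Sigma$ for all large $d$.
\end{thm}

\begin{proof}
We may assume $\deg_yf=2m\geq2$. Let $K=[-2,2]^{n-1}$. For small $\eta>0$, the polynomial $g=f-\eta(1+y^{2m})$ is positive on $K\times\R$, and its coefficient of $y^{2m}$ is a positive constant.

Fix any Gram matrix $\G_0$ of $g$, and let $\mathcal{Z}$ be the space of real symmetric matrices $\Z$ with $\bv^T\Z\bv=0$. For each $\z\in K$, the univariate polynomial $g(\z,\cdot)$ remains nonnegative after subtracting a small positive multiple of $\bv^T\bv$. So $\G_0(\z)+\Z\succ0$ for some $\Z\in\mathcal{Z}$, and the same $\Z$ works near $\z$. A partition of unity, followed by Weierstrass approximation, gives a polynomial map $\Z(\cdot)$ with values in $\mathcal{Z}$ such that $\G_0(\z)+\Z(\z)\succ0$ on $K$.

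The last diagonal entry of this Gram matrix is constant. Its Schur complement is therefore a polynomial matrix of size $m$, positive definite on $K$. Completing the square and applying (C) to the Schur complement, we obtain
\[g=\sigma_0+\sum_{i=1}^{n-1}(4-x_i^2)\,\sigma_i,\]
with all $\sigma_i\in\Sigma$ and $\deg_y\sigma_i\leq2m-2$ for $i\geq1$. For $k\geq1$, the polynomial $4-t^2+4(t/2)^{2k}$ is nonnegative on $\R$, hence a s.o.s. Thus
\begin{equation}\label{tail}
g+4^{1-k}\sum_{i=1}^{n-1}x_i^{2k}\sigma_i\in\Sigma.
\end{equation}

There are constants $C,e$ such that $\sigma_i\leq_\Sigma C\sum_{|\gamma|\leq e}\sum_{j<m}\z^{2\gamma}y^{2j}$ for $i\geq1$. Let $u=x_i^k\z^\gamma$ with $|\gamma|\leq e$, let $j<m$, and let $d\geq m(k+e)$. We use (\ref{unit}) first in two variables, for which we substitute $u$ and $y$, and then in the variables $\z$:
\[u^2y^{2j}\,\leq_\Sigma\,1+y^{2m}+u^{2m}\,\leq_\Sigma\,2+y^{2m}+\sum_{l=1}^{n-1}x_l^{2d}.\]
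With (\ref{tail}), this gives $g+C'4^{-k}\big(1+y^{2m}+\sum_{l<n}x_l^{2d}\big)\in\Sigma$, where $C'$ does not depend on $k$ or $d$. It remains to fix $k$ with $C'4^{-k}\leq\min(\eta,\eps)$.
\end{proof}

For the lower bound we place a very small copy of $M$ in every three-dimensional subspace. Rescaling a polynomial and then using the closedness of $\Sigma$ in fixed degree is a device from Reznick \cite{rez05}.

\begin{thm}\label{sections}
Let $n\geq2$.
\begin{itemize}
\item[(a)] There is a positive definite form $\Phi$ on $\R^{n+1}$ such that, for every linear subspace $V$ of dimension three, $\Phi|_V$ is not a s.o.s.
\item[(b)] The definite polynomial $f(\x)=\Phi(1,\x)$ satisfies $\kappa(f\circ A)\geq n-1$ for every invertible affine map $A$ of $\R^n$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $\xi=(\xi_0,\ldots,\xi_n)$, let $S$ be the unit sphere for the Euclidean norm $|\xi|$, and put $S_V=S\cap V$. Here $V$ ranges over the compact Grassmannian of three-dimensional subspaces. Nearby spheres $S_V$ are identified by rotations close to the identity.

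\emph{Step 1. There is a smooth even map $\phi:S\to\R^2$ whose restriction to each $S_V$ has rank two at some point.}

Let $\psi(\xi)=\max_i|\xi_i|$ on $S$. It is not constant on $S_V$, because $S_V$ is not covered by finitely many circles. By compactness, all the intervals $\psi(S_V)\subset[0,1]$ have length at least some $\ell>0$. Choose finitely many disjoint closed intervals $J$ of positive length, each labelled by a pair of indices $a<b$, such that every subinterval of $[0,1]$ of length $\ell$ contains one with each label. The sets $\psi^{-1}(J)$ are compact, symmetric and disjoint. So there is a smooth even map $\phi$ that equals $(\xi_a^2,\xi_b^2)$ on $\psi^{-1}(J)$ whenever $J$ has label $(a,b)$.

Given $V$, choose $a<b$ with $\xi_a,\xi_b$ linearly independent on $V$, and choose $J\subset\psi(S_V)$ with this label. The map $(\xi_a^2,\xi_b^2)$ has rank two on a dense subset of $S_V$, and it agrees with $\phi$ on a nonempty open subset of $S_V$. This proves Step 1.

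Call a $C^1$ map $g:S\to\R^2$ \emph{good} if each restriction $g|_{S_V}$ has a zero at which its rank is two. Such a zero persists under small $C^1$ perturbations. So, by compactness of the Grassmannian, the good maps form a $C^1$-open set.

\emph{Step 2. There is a good map $g=(g_1,g_2)$ whose components are forms of the same even degree $2e$.}

By Step 1 and the inverse function theorem with parameters, each $V$ has a neighborhood $U$ and an open disc $\Delta\subset\R^2$ with the following property: for $V'\in U$, every point of $\Delta$ is the image of a point where $\phi|_{S_{V'}}$ has rank two. Finitely many such $U$ cover the Grassmannian. For large $\omega$, each of the corresponding discs meets $(\pi/\omega)\mathbb{Z}^2$. Then the even map $(\sin\omega\phi_1,\sin\omega\phi_2)$ is good. Approximate it in the $C^1$ norm by a polynomial map, take the even part, and homogenize with powers of $|\xi|^2$. This proves Step 2.

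\emph{Step 3. For small $\delta>0$, the nonnegative form $\Phi_\delta=\tM(g_1,g_2,\delta|\xi|^{2e})$ is not a s.o.s. on any $V$.}

Otherwise there are $\delta_k\to0$ and $V_k\to V$ such that $\Phi_{\delta_k}|_{V_k}$ is a s.o.s. Let $p$ be a zero of $g|_{S_V}$ of rank two. Choose a linear map $L:\R^2\to V$ such that $Dg(p)L$ is the identity. For large $k$ there are zeros $p_k\in S_{V_k}$ of $g$ and linear maps $L_k:\R^2\to V_k$, with $p_k\to p$ and $L_k\to L$. As polynomials in $u\in\R^2$,
\[\delta_k^{-1}g(p_k+\delta_kL_ku)\to u,\qquad|p_k+\delta_kL_ku|^{2e}\to1.\]
Hence $\delta_k^{-6}\,\Phi_{\delta_k}(p_k+\delta_kL_ku)\to M(u)$. The left-hand sides are s.o.s. of degree at most $12e$, so $M\in\Sigma$, a contradiction.

Fix such a $\delta$. By compactness and closedness once more, $\Phi=\Phi_\delta+\eta|\xi|^{12e}$ satisfies (a) for small $\eta>0$.

(b) Composing $f$ with $A$ amounts to a linear change of variables in $\Phi$, which preserves (a). So we may assume that $A$ is the identity. Suppose that $h$ is a correction of $f$ with $\Vert h\Vert_0\leq n-2$. Pick one variable from each nonconstant term of $h$ and set it to zero.

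If $h(0)=0$, at least two variables survive, so $f$ is a s.o.s. on a coordinate plane. Homogenizing contradicts (a). If $h(0)\neq0$, at least three variables survive, so $f+h(0)$ is a s.o.s. on a three-dimensional coordinate subspace. Its leading form there is the restriction of $\Phi(0,\cdot)$, and this again contradicts (a).
\end{proof}

\subsection{Corrections of given degree}
In (\ref{LN}), the degree can be chosen in terms of $n$, $\eps$, $\deg f$ and a bound on $\Vert f\Vert_1$ alone \cite[Theorem 3.9]{ln}. For $n\geq2$, such uniformity requires all $n+1$ terms, even for definite polynomials.

\begin{thm}\label{uniform}
Let $n\geq2$ and $d\geq13$. There is a definite polynomial $f$ of degree $26$ such that every correction $h\in\R[\x]_{2d}$ of $f$ with $\Vert h\Vert_1\leq\Vert f\Vert_1$ has at least $n+1$ terms. In particular, all the $\lambda_i^*$ in (\ref{best}) are positive for this $f$ and this $d$.
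\end{thm}

\begin{proof}
Let $\mathcal{E}$ be the set of $f\in\R[\x]_{26}$ that have a correction $h\in\R[\x]_{2d}$ with $\Vert h\Vert_1\leq\Vert f\Vert_1$ and $\Vert h\Vert_0\leq n$. This set is closed. It suffices to find a nonnegative $f\in\R[\x]_{26}\setminus\mathcal{E}$, since we may then add a small positive multiple of $(1+\sum_ix_i^2)^{13}$. For $n\geq3$, take $f=F$. For $n=2$, consider
\[f_\delta=\tM(x,y,\delta)+x^8M(xy,\delta x)+y^8M(xy,\delta y).\]
Suppose that $f_\delta\in\mathcal{E}$, with correction $h_\delta$, along a sequence $\delta\downarrow0$. The $h_\delta$ have bounded coefficients and at most two terms. Along a subsequence, their exponents $(a,b)$ avoid one of the three disjoint sets
\[\{a+b\leq6\},\qquad\{a-b\geq8\},\qquad\{b-a\geq8\}.\]
In the first case, $\delta^{-6}(f_\delta+h_\delta)(\delta x,\delta y)\to M(x,y)$, so $M\in\Sigma$. In the second case,
\[\delta^8(f_\delta+h_\delta)(x/\delta,\delta y)\to x^8M(xy,x),\]
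so this limit is a s.o.s. Replacing $y$ by $y/x$ and clearing denominators gives $x^{2k}M(y,x)\in\Sigma$ for some $k$, and again $M\in\Sigma$. The third case is symmetric to the second. Each case is impossible, so $f_\delta\notin\mathcal{E}$ for small $\delta>0$.

The last assertion holds because $\sum_i\lambda_i^*\leq\Vert f\Vert_1$.
\end{proof}

\begin{ex}
The polynomial $f=x^2y^2(x^2+y^2-1)+1/27$ treated numerically in \cite{las} equals $M(\sqrt3x,\sqrt3y)/27$ and has four real zeros. The best approximations reported there for $d=3,4,5$ change three coefficients, whereas $\kappa(f)=\kappa^*(f)=1$. Reznick's example yields the one-term correction $\frac{16}{27}(\frac34)^dx^{2d}$. By Theorem \ref{plane}(a), the base $\frac34$ can be replaced by any positive number once $d$ is large enough.
\end{ex}

\end{document}
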